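# THE NUMBER OF VARIABLES IN CLOSED-FORM DUALS FOR QUADRATICALLY CONSTRAINED MINIMUM CROSS-ENTROPY

Claude

*Autonomous unpublished manuscript*

The geometric dual of Fang and Rajasekera for the minimum cross-entropy problem with $n$ states and $r$ convex quadratic constraints of ranks $m_1,\ldots,m_r$ has $s=r+\sum m_k$ free variables. We ask how far this number can be lowered by any exact dual that attains its optimum and is written with exponentials, logarithms and algebraic functions. We work on open sets of priors and right-hand sides at which the solution is positive and all $r\le n-1$ constraints are active and nondegenerate. For generic real constraint coefficients, the least number of variables is exactly $\min\{s,\,n-1-r,\,\lfloor n/2\rfloor\}$. For such coefficients and $n>2s$, the geometric dual therefore cannot be shortened, even by giving up concavity and differentiability. For rational coefficients, in contrast, $\lceil s/2\rceil$ variables suffice, and this is sharp for even $s\ge4$. The upper bounds are local and hold near almost every data point considered. The lower bounds rest on Ax's theorem and use no unproved hypothesis.

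*Key words:* Minimum cross-entropy, geometric programming, degree of difficulty, duality theory, elementary functions.

## 1. Introduction

Given a positive prior $p$ on $n$ states, the "cross-entropy" of a distribution $q$ is $\sum_i q_i\log(q_i/p_i)$. Minimum cross-entropy analysis selects the feasible $q$ for which this is smallest. Much of its appeal comes from duality. Under $r$ linear constraints there is an explicit dual in $r$ variables, however large $n$ may be.

Zhang and Brockett [16] found an explicit dual for convex quadratic constraints; see also Teboulle [14]. Fang and Rajasekera [6] used geometric programming to obtain a concave, linearly constrained dual and a dual-to-primal conversion formula. If the constraints have ranks $m_1,\ldots,m_r$, their dual has $s=r+\sum m_k$ free variables. In geometric programming such a count is called the "degree of difficulty" [5]. The Lagrangian dual has only $r$ variables, but its objective is itself defined by a minimization. This raises the question of whether the extra variables are needed in order to have a formula.

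The closest earlier results, due to Liouville, Ritt [11] and Rosenlicht [12], show that certain transcendental equations have no elementary solution. Chow [4] treats the analogous question for numbers, assuming Schanuel's conjecture. In our terms, such results say that at least one unknown is needed. We know of no earlier lower bound that requires more than one, even for linear constraints.

In this paper, we determine the least number of variables in a closed-form dual that is exact on an open set of nondegenerate data. Section 2 gives the definitions. Section 3 shows that every such dual carries a conversion formula. In Section 4 we prove a "counting theorem", which reduces the question to algebraic dependence among rational functions. Section 5 evaluates the count. It is $\min\{s,n-1-r,\lfloor n/2\rfloor\}$ for generic coefficients, at most $\lceil s/2\rceil$ for rational coefficients, and exactly $\lfloor n/2\rfloor$ for a Euclidean ball constraint with $n\ge3$. Section 6 gives an explicit short dual and discusses the limits of the results.

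Our main tools are Ax's theorem [1] and the predimension method of Hrushovski [7], as developed for exponential fields by Zilber [17] and Kirby [8, 9]. The chains that we count are an algebraic version of the "tearing" of systems of equations [13].

## 2. Closed-form duals of the minimum cross-entropy problem

Let $1\le r\le n-1$. The problem is the following.

**Program P**

$$\text{Min}\quad \sum_{i=1}^n q_i\log(q_i/p_i)$$

$$\text{s.t.}\quad q\ge0,\quad \mathbf 1^Tq=1,\quad \tfrac12q^TH_kq+b_k^Tq+c_k\le0,\quad k=1,\ldots,r.$$

Here $H_k=A_k^TA_k$, and $A_k$ is an $m_k\times n$ matrix with $0\le m_k\le n$. We fix the "structure" $S=(A_k,b_k)_{k\le r}$ and let the "data" $\xi=(p,c)$ vary, with $p>0$. The optimal value is $v(\xi)$. We do not normalize $p$, since scaling it only shifts $v$ by a logarithm.

After its linear equations are eliminated, the dual of [6] has the $s$ variables $y=(u_k,\tau_k)_{k\le r}$, where $u_k\in\mathbb R^{m_k}$.

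**Program DGP**

$$\text{Max}\quad V(y)=-\log\sum_ip_i\exp\Big(-\sum_k(A_k^Tu_k+\tau_kb_k)_i\Big)+\sum_kc_k\tau_k-\sum_k\frac{\|u_k\|^2}{2\tau_k}$$

$$\text{s.t.}\quad \tau\ge0 .$$

If $\tau_k=0$, then $u_k$ must vanish and the quotient is read as zero. Weak duality, $V(y)\le v(\xi)$, is Theorem 1 of [6].

We call $\xi$ "regular" if the optimal $q$ is positive, all $r$ constraints are active with multipliers $\lambda_k>0$, and the vectors $\mathbf 1,H_1q+b_1,\ldots,H_rq+b_r$ are linearly independent. The Kuhn–Tucker conditions then read

$$c_k=-\tfrac12q^TH_kq-b_k^Tq,\qquad \log p=\log q+\mu\mathbf 1+\sum_k\lambda_k(H_kq+b_k). \tag{1}$$

Conversely, (1) produces regular data from any positive distribution $q$ with this independence property, any $\lambda>0$ and any real $\mu$. We call $S$ "admissible" if such a $q$ exists, and we assume this throughout.

The map $(q,\lambda,\mu)\mapsto\xi$ is injective, because the optimum and its multipliers are unique. Its differential is also injective. Indeed, if $d\xi=0$, then $dq$ is orthogonal to $\mathbf 1$ and to every $H_kq+b_k$, so (1) gives
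$$dq^T\Big(\operatorname{diag}(q)^{-1}+\sum_k\lambda_kH_k\Big)dq=0.$$
Thus $dq=0$, and then $d\lambda=0$ and $d\mu=0$. Both sides have dimension $n+r$, so the regular data form an open set $\mathcal R$ on which $(q_1,\ldots,q_{n-1},\lambda,\mu)$ are analytic coordinates. From now on $q$ and $\lambda$ denote these functions of $\xi$. Direct calculation from (1) gives

$$\partial v/\partial p_i=-q_i/p_i,\qquad V(y^*)=v\quad\text{for } y^*=(\lambda_kA_kq,\lambda_k)_{k\le r}. \tag{2}$$

Next we say what a formula is. A holomorphic germ at a real point $x^0$ is "elementary" if it occurs in a finite list of holomorphic germs in which each member $f$ is one of the following:

- a complex constant, a coordinate, or the sum or product of two earlier members;
- a solution of $f=e^h$ or $e^f=h$, where $h$ is an earlier member;
- a solution of $\sum_jh_jf^j=0$, where the $h_j$ are earlier members and $f(x^0)$ is a simple root of $\sum_jh_j(x^0)T^j$.

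A function is elementary if all its germs are. The class includes quotients, real powers and trigonometric functions away from their singularities. It is closed under composition and differentiation. It is also closed under taking real parts on real arguments, as one sees by conjugating the list.

A "closed-form dual with $\nu$ variables" on a nonempty open set $O\subseteq\mathcal R$ consists of a set $G\subseteq\mathbb R^\nu\times O$ and a function $W:G\to\mathbb R$ with two properties. First,

$$v(\xi)=\max\{W(z,\xi):(z,\xi)\in G\}\quad\text{for all }\xi\in O, \tag{3}$$

with the maximum attained. Second, $G$ is a countable union of "pieces". A piece is the common zero set of finitely many real elementary functions on an open subset of $\mathbb R^\nu\times O$, and $W$ must agree on the piece with a real elementary function on that open set.

The definition allows equations, inequalities, absolute values and case distinctions. It does not ask for concavity or continuity, and the formulas may depend on $S$ and $O$ in any way. Let $\nu(S)$ be the least number of variables in a closed-form dual on some $O$. Program DGP shows that $\nu(S)\le s$.

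## 3. Dual-to-primal conversion

A "conversion formula with $\nu$ unknowns" at $\xi^0\in\mathcal R$ is an identity
$$q(\xi)=Q(z(\xi),\xi)$$
near $\xi^0$, in which $z_1,\ldots,z_\nu$ are arbitrary real analytic germs and $Q$ is elementary at $(z(\xi^0),\xi^0)$. Fang and Rajasekera derived one for their dual. We show that every closed-form dual has one. Singular constraints are handled by a desingularization argument of the kind used by Wilkie [15].

**Theorem 1.** *If there is a closed-form dual with $\nu$ variables on $O$, then there is a conversion formula with $\nu$ unknowns at some point of $O$.*

**Proof.** In each piece, the set where $W=v$ is real analytic, so it is a countable union of analytic manifolds [2]. By (3), the projections of all these manifolds cover $O$. By Sard's theorem, one of the projections is a submersion somewhere. Hence there is an analytic map $z(\xi)$ on an open subset of $O$ whose graph $\Gamma$ lies in one piece and satisfies $W=v$.

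Consider points $x^0\in\Gamma$ and families $f_1,\ldots,f_e$ of real elementary germs at $x^0$ that vanish on $\Gamma$ and have independent $z$-gradients at $x^0$. Choose the point and the family so that $e\ge0$ is largest. After renumbering the $z_j$, the functions
$$(f_1,\ldots,f_e,z_{e+1},\ldots,z_\nu,\xi)$$
are local coordinates. Write $\partial_j$ ($j>e$) and $\partial_{p_i}$ for partial derivatives in these coordinates. By Cramer's rule they preserve elementary germs.

Suppose that a real elementary germ $h$ vanishes on $\Gamma$. Then so does $\partial_jh$ for $j>e$, since otherwise $h$ would enlarge the family at a nearby point of $\Gamma$. By induction, all derivatives of $h$ in $z_{e+1},\ldots,z_\nu$ vanish on $\Gamma$. Analyticity, applied for each fixed $\xi$, shows that $h$ vanishes on $N=\{f_1=\cdots=f_e=0\}$ near $x^0$.

Apply this to the equations of the piece. We find that $N$ lies in the piece near $x^0$. Hence $W-v\le0$ on $N$, with equality on $\Gamma$. Since $\partial_{p_i}$ is tangent to $N$, we have $\partial_{p_i}(W-v)=0$ on $\Gamma$. By (2), $q_i=-p_i\,\partial_{p_i}W$ there, and the right-hand side is elementary. ∎

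## 4. Counting theorem

Write td for transcendence degree. Let $F=\mathbb C(q,\lambda)$. It is a rational function field in $n-1+r$ variables, and by (1) it contains each $c_k$. We shall use the Jacobian criterion: elements of $F$ are algebraically independent over $\mathbb C$ if and only if their differentials are independent at some point, and hence at almost every point.

Let $\Lambda=\{a\in\mathbb Q^n:\mathbf 1^Ta=0\}$, and write $q^a=\prod_i q_i^{a_i}$. For $a\in\Lambda$, equation (1) gives

$$\eta_a:=\sum_k\lambda_k\,a^T(H_kq+b_k)=\log(p^a/q^a). \tag{4}$$

Put
$$\Lambda_0=\{a\in\Lambda:\eta_a\equiv0\},\qquad t=\dim_{\mathbb Q}(\Lambda/\Lambda_0).$$
For a subspace $L$ with $\Lambda_0\subseteq L\subseteq\Lambda$, define
$$E_L=\mathbb C\big(c,\ \eta_a,\ q^a:\ a\in L\cap\mathbb Z^n\big)\subseteq F.$$

By (4), the smallest of these fields is $E_0=\mathbb C(c,\ p^a:a\in\Lambda_0\cap\mathbb Z^n)$. The largest contains the ratios $q_i/q_n$, hence $q$. It also contains $\lambda$, since by admissibility the linear equations (4) determine $\lambda$. Therefore

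$$E_\Lambda=F,\qquad \operatorname{td}(E_0/\mathbb C)=r+n-1-t,\qquad\operatorname{td}(F/E_0)=t. \tag{5}$$

A "chain" is a sequence $\Lambda_0=L_0\subset L_1\subset\cdots\subset L_t=\Lambda$ whose dimensions increase by one. A step from $L$ to $L+\mathbb Qa$, with $a$ integral, is "forced" if $\eta_a$ or $q^a$ is algebraic over $E_L$. This does not depend on the choice of $a$. Let $\varphi(S)$ be the least number of unforced steps in a chain.

At a forced step, one of $\eta_a,q^a$ is found algebraically and the other follows from (4). At an unforced step we spend one unknown. The next theorem shows that no other choice of unknowns does better.

**Theorem 2.** *Every conversion formula has at least $\varphi(S)$ unknowns.*

**Proof.** We work in the field of meromorphic germs at the point $\xi^0$ of the formula. It contains $F$ and $K=\mathbb C(\xi)$. By a "space" we mean a $\mathbb Q$-vector space $X$ of holomorphic germs that contains $\mathbb C$ and has $\dim_{\mathbb Q}(X/\mathbb C)<\infty$. Put
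$$K\langle X\rangle=K(f,e^f:f\in X),\qquad\delta(X)=\operatorname{td}(K\langle X\rangle/K)-\dim_{\mathbb Q}(X/\mathbb C).$$

Ax's theorem [1, Theorem 3] states that if holomorphic germs $f_1,\ldots,f_h$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{td}\big(\mathbb C(f_1,\ldots,f_h,e^{f_1},\ldots,e^{f_h})/\mathbb C\big)\ge h+\operatorname{rank}(\partial f_i/\partial\xi_j).$$
Apply it to a basis of $X/\mathbb C$ together with $\kappa_1\xi_1,\ldots,\kappa_{n+r}\xi_{n+r}$. The constants $\kappa_j$ can be chosen to preserve independence, since only countably many values are excluded at each choice. The resulting field has transcendence degree at least $\dim(X/\mathbb C)+2(n+r)$. The $\xi_j$ and $e^{\kappa_j\xi_j}$ account for at most $2(n+r)$. Hence

$$\delta(X)\ge0\quad\text{for every space }X. \tag{6}$$

Let $Y=\mathbb C+\{\eta_a:a\in\Lambda\}$. Each $\eta_a$ is linear in $\lambda$, so it is constant only if it is zero. Thus $\dim(Y/\mathbb C)=t$. The field $K\langle Y\rangle$ is an algebraic extension of the compositum $KF$, and $E_0\subseteq K$. So (5) and (6) give
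$$t\le\operatorname{td}(KF/K)\le\operatorname{td}(F/E_0)=t.$$

This has two consequences. First, $\delta(Y)=0$. Second, every transcendence basis of $F$ over $E_0$ stays independent over $K$. Hence $\operatorname{td}(KE/K)=\operatorname{td}(E/E_0)$ for every field $E$ between $E_0$ and $F$. In particular,

$$f\in F\text{ is algebraic over }KE_L\text{ if and only if it is algebraic over }E_L. \tag{7}$$

Now define the potential $\Phi(X)=\delta(X)-\delta(X\cap Y)$. We have $(X+Y)/Y\cong X/(X\cap Y)$ and
$$\operatorname{td}(K\langle X+Y\rangle/K\langle Y\rangle)\le\operatorname{td}(K\langle X\rangle/K\langle X\cap Y\rangle).$$
It follows that

$$\Phi(X)\ge\delta(X+Y)-\delta(Y)\ge0. \tag{8}$$

Call a step from a space $X$ to $X'=X+\mathbb Qf\ne X$ forced if $f$ or $e^f$ is algebraic over $K\langle X\rangle$. Again this does not depend on the choice of $f\in X'\setminus X$.

Given a conversion formula with $\nu$ unknowns, we build a sequence of such steps from $X=\mathbb C$, skipping any element that is already present. First adjoin $z_1,\ldots,z_\nu$. Then go through the lists that define $Q$, with $z=z(\xi)$ substituted, keeping every member algebraic over the current field $K\langle X\rangle$.

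Sums and products need no step. Nor does a root, since its polynomial is nonzero at $\xi^0$. For $f=e^h$ we adjoin $h$, and for $e^f=h$ we adjoin $f$. Both steps are forced. At the end $q$ is algebraic over the current field, so by (4) a basis of $Y/\mathbb C$ can be adjoined by forced steps. We reach a space containing $Y$ with at most $\nu$ unforced steps.

Consider one step $X\subset X'$, and put
$$Z=X\cap Y,\qquad Z'=X'\cap Y,\qquad\alpha=\operatorname{td}(K\langle X'\rangle/K\langle X\rangle).$$
Let $\chi_X$ be 1 if the step is unforced, and 0 otherwise. Let $\chi_Z$ be 1 if $Z\ne Z'$ and the step $Z\subset Z'$ is unforced, and 0 otherwise. We claim that

$$\Phi(X')-\Phi(X)\le\chi_X-\chi_Z. \tag{9}$$

*Case 1:* $Z'=Z$. The left-hand side is $\alpha-1$. We always have $\alpha\le2$, and $\alpha\le1$ for a forced step. So (9) holds.

*Case 2:* $Z'\ne Z$. Choose $f\in Z'\setminus Z$. It generates both steps. The left-hand side is $\alpha-\beta$, where $\beta=\operatorname{td}(K\langle Z'\rangle/K\langle Z\rangle)\ge\alpha$. It remains to show that $\alpha<\beta$ when $\chi_X=0$ and $\chi_Z=1$.

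In that situation $\alpha\le1$, and both $f$ and $e^f$ are transcendental over $K\langle Z\rangle$. If $\beta=2$, we are done. If $\beta=1$, each of $f,e^f$ is algebraic over the field generated by $K\langle Z\rangle$ and the other. One of them is algebraic over $K\langle X\rangle$, so both are, and $\alpha=0$. This proves (9).

Sum (9) over all steps, using $\Phi(\mathbb C)=0$ and (8). The spaces $Z$ rise from $\mathbb C$ to $Y$ with at most $\nu$ unforced steps. Their preimages under $a\mapsto\eta_a$ form a chain. By (4) and (7), the two meanings of "forced" agree on it. Hence $\varphi(S)\le\nu$. ∎

We can now state the "counting theorem".

**Theorem 3.** *For every admissible structure, $\nu(S)=\varphi(S)$. Moreover, almost every regular point has a neighborhood with a closed-form dual in which $z$ ranges over an open ball of $\mathbb R^{\nu(S)}$, and $W$ is elementary and strictly concave in $z$.*

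**Proof.** Theorems 1 and 2 give $\nu(S)\ge\varphi(S)$. For the converse, take a chain with $\nu=\varphi(S)$ unforced steps. Let $a_1,\ldots,a_\nu$ be integer vectors generating those steps, and put $z_j(\xi)=\eta_{a_j}$.

Call $f\in F$ "expressible" if it is an elementary function of $(z(\xi),\xi)$ near every regular point outside the zero set of some nonzero polynomial in $(q_1,\ldots,q_{n-1},\lambda)$. The expressible elements form a field containing $E_0$. This field is algebraically closed in $F$. Indeed, an algebraic element is a simple root of its minimal polynomial outside such a zero set, and the implicit function theorem applies there. By (4), the field contains $\eta_a$ if and only if it contains $q^a$, for integral $a$.

Induction along the chain now shows that all of $F$ is expressible. Thus, near almost every $\xi^0$, there are real elementary functions $\hat q(z,\xi)$ and $\hat\lambda(z,\xi)>0$ that reduce to $q$ and $\lambda$ at $z=z(\xi)$. Put $\hat y=(\hat\lambda_kA_k\hat q,\hat\lambda_k)_{k\le r}$ and $\psi_j(y)=a_j^T\sum_k(A_k^Tu_k+\tau_kb_k)$. Define
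$$W(z,\xi)=V(\hat y)-\sum_{j=1}^\nu\big(z_j-\psi_j(\hat y)\big)^2.$$
Weak duality gives $W\le v$, and (2) and (4) give equality at $z=z(\xi)$.

At that point $\hat y=y^*$ and $\nabla V(y^*)=0$. The Hessian form of $W$ in $z$ is therefore

$$\nabla^2V(d\hat y,d\hat y)-2\sum_j\big(dz_j-\psi_j(d\hat y)\big)^2. \tag{10}$$

Every term of $V$ is concave. A null direction for the quotients at $y^*$ has $du_k=A_kq\,d\tau_k$. If it is also null for the logarithmic term, then $\sum_kd\tau_k(H_kq+b_k)$ is a multiple of $\mathbf 1$, so $d\tau=0$ by regularity. Thus $\nabla^2V(y^*)$ is negative definite, and so is (10). It remains to restrict $z$ to a small ball around $z(\xi^0)$, and $\xi$ to a neighborhood that $z(\cdot)$ maps into this ball. ∎

## 5. Least number of dual variables

We begin with an upper bound for all structures. Its last term arises because one unknown $\eta_a$ supplies two rational functions, $\eta_a$ and $q^a$.

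**Theorem 4.** *Every admissible structure satisfies*
$$\nu(S)\le\min\{s,\ t-r,\ \lceil t/2\rceil\}\le\min\{s,\ n-1-r,\ \lfloor n/2\rfloor\}.$$
*If all $H_k$ and $b_k$ are rational, then $t\le s$, so that $\nu(S)\le\min\{s-r,\lceil s/2\rceil\}$.*

**Proof.** Clearly $t\le n-1$. In the rational case, the equations $H_ka=0$ and $b_k^Ta=0$ form a rational system of rank at most $s$, and their solutions in $\Lambda$ belong to $\Lambda_0$. So $t\le s$. It remains to prove the first inequality.

If all $\eta_a$, or all $q^a$, are algebraic over $E_L$, then every step after $L$ is forced, and $\varphi(S)\le\dim(L/\Lambda_0)$. Choosing a transcendence basis from either family gives

$$\varphi(S)\le\operatorname{td}\big(E_0(\eta_a:a\in\Lambda)/E_0\big),\qquad\varphi(S)\le\operatorname{td}\big(\mathbb C(q)/E_0\big). \tag{11}$$

The first bound is at most $s$, since each $\eta_a$ is a linear function of $y^*$. The second equals $t-r$ by (5).

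Let $h=\lceil t/2\rceil\ge1$. Put $\theta=\log p$ and $J=\partial\log q/\partial\theta$, with $c$ held fixed. By (2),
$$J=-\operatorname{diag}(q)^{-1}\,\partial^2v/\partial\theta^2,$$
so $J$ is similar to a real symmetric matrix. Also $J\mathbf 1=0$, and $J^Ta=a$ for $a\in\Lambda_0$. Thus $J^T$ induces a real diagonalizable operator $R$ on $\bar\Lambda=(\Lambda/\Lambda_0)\otimes\mathbb R$. Identify $a\in\bar\Lambda$ with $a^Td\theta$ modulo the differentials of $E_0$. Then

$$d\log q^a=Ra,\qquad d\eta_a=(I-R)a. \tag{12}$$

*Case 1:* At some regular point, every eigenvalue of $R$ has multiplicity at most $h$. Order an eigenbasis $e_1,\ldots,e_t$ by eigenvalue, and put $e_{t+1}=0$. Let $\bar L$ be spanned by $e_i+e_{i+h}$ for $1\le i\le h$. Paired eigenvectors have different eigenvalues, so $\bar L+R\bar L=\bar\Lambda$.

This is an open condition on $\bar L$, so it also holds for some rational subspace $L/\Lambda_0$ of dimension $h$. By (12), $\operatorname{td}(E_L/E_0)=t$. Hence $F$ is algebraic over $E_L$, and $\varphi(S)\le h$.

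*Case 2:* At every regular point, some eigenvalue has multiplicity greater than $h$. Pass to a small connected open set on which the number of distinct eigenvalues is largest. There $R$ has an analytic eigenvalue $\rho$ of constant multiplicity $\ell>h$.

If $\rho\equiv0$ or $\rho\equiv1$, then $R$ or $I-R$ has rank $t-\ell<h$, and (11), (12) and the Jacobian criterion finish the proof. Otherwise we may assume that $\rho\ne0,1$ throughout. We show that this is impossible.

Take integer vectors $a_1,\ldots,a_t$ forming a basis of $\Lambda/\Lambda_0$. For each set $I$ of $\ell$ indices, the $2\ell>t$ elements $\eta_{a_j},q^{a_j}$ ($j\in I$) satisfy a nonzero polynomial relation over $E_0$, by (5). Choose a point at which the nonzero coefficients of these finitely many relations are defined and do not vanish.

Through this point take the slice on which $c$, $\mathbf 1^T\theta$ and all $a^T\theta$ ($a\in\Lambda_0$) are constant. On the slice the relations have constant coefficients, and the $x_j=a_j^T\theta$ are coordinates. The map $\Psi(x)=(\log q^{a_j})_{j\le t}$ has as its derivative the transposed matrix of $R$.

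We use Boillat's argument from the theory of conservation laws [3]. Let $\alpha,\beta$ be vector fields in $\ker(\Psi'-\rho I)$. Differentiate $\Psi'\beta=\rho\beta$ along $\alpha$, exchange the two fields, and subtract. This gives
$$(\Psi'-\rho I)[\alpha,\beta]=(\alpha\rho)\beta-(\beta\rho)\alpha.$$
The left-hand side is in the range of $\Psi'-\rho I$, and the right-hand side is in its kernel. By diagonalizability both vanish. Thus the kernel distribution is integrable by Frobenius' theorem. Since $\ell\ge2$, we may take $\alpha,\beta$ independent, so $\rho$ is constant on the leaves.

On the leaf through our point, some $\ell$ of the $x_j$, say those with $j\in I$, are local coordinates, and
$$q^{a_j}=C_je^{\rho x_j},\qquad\eta_{a_j}=(1-\rho)x_j-\log C_j$$
with positive constants $C_j$. As $\rho\ne0,1$, these $2\ell$ functions are algebraically independent. This contradicts the relation for $I$. ∎

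We call $S$ "generic" if the entries of all $A_k$ and $b_k$ are algebraically independent over $\mathbb Q$. Almost every real structure is generic. Our main result is that Theorem 4 is exact for these structures.

**Theorem 5.** *Let $1\le r\le n-1$. Every generic structure is admissible and satisfies*
$$\nu(S)=\min\Big\{r+\sum_km_k,\ \ n-1-r,\ \ \lfloor n/2\rfloor\Big\}.$$
*In particular, for generic $S$ with some $m_k\ge1$, Program DGP has the least possible number of variables on regular data if and only if $n\ge2s$.*

**Proof.** Let $U_1,U_2\subseteq\Lambda$ be subspaces of dimensions $i,j$, where

$$i\le n-1-r,\qquad j\le s,\qquad i+j\le n-1. \tag{13}$$

We claim that the following functions are jointly algebraically independent: the $c_k$, the $q^a$ for $a$ in an integer basis of $U_1$, and the $\eta_a$ for $a$ in a basis of $U_2$.

Evaluate their differentials at $q=\mathbf 1/n$, $\lambda=\mathbf 1$. The minors are polynomials with rational coefficients in the entries of $S$. So it suffices to find one real structure of the same shape for which the differentials are independent.

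Take all $b_k$ and all rows of the $A_k$ in $T=\mathbf 1^\perp$, and regard $U_1,U_2$ as real subspaces of $T$. Put $B=(b_1,\ldots,b_r)$ and $H=\sum_k H_k$. As vectors in $T\oplus\mathbb R^r$, the differentials are
$$dc_k=-(b_k,0),\qquad d\log q^a=n\,(a,0),\qquad d\eta_a=(Ha,B^Ta).$$

Choose the $b_k$ in general position. Then $T_1=U_1+\operatorname{range}B$ has dimension $i+r$, and $T_2=U_2\cap\ker B^T$ has dimension $j'=\max\{j-r,0\}$. By (13),
$$j'\le\sum_km_k,\qquad j'+\dim T_1\le\dim T.$$
A general $j'$-dimensional subspace $C\subseteq T$ therefore has $C\cap T_1=0$ and $C^\perp\cap T_2=0$. Use an orthonormal basis of $C$, padded with zeros, as the rows of the $A_k$. Then $H$ is the orthogonal projector onto $C$.

In a linear dependence among the differentials, combine the terms of the third kind into one vector $(Ha,B^Ta)$ with $a\in U_2$. The second component gives $a\in T_2$. The first gives $Ha\in C\cap T_1=0$, so $a\in C^\perp\cap T_2=0$. The other coefficients vanish because $\dim T_1=i+r$. This proves the claim.

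The case $i=j=0$ gives admissibility, and the case $i=0$, $j=1$ gives $\Lambda_0=0$. Let $\nu^*$ be the minimum in the theorem, and consider a step $L\subset L'$ with $\dim L<\nu^*$. Both $(U_1,U_2)=(L',L)$ and $(U_1,U_2)=(L,L')$ satisfy (13). By the claim, the step is unforced. Hence the first $\nu^*$ steps of every chain are unforced, and Theorems 3 and 4 give $\nu(S)=\nu^*$.

Finally, if some $m_k\ge1$, then $r\le s-1$, so $n\ge2s$ implies $n-1-r\ge s$. Thus $\nu^*=s$ exactly when $n\ge2s$. ∎

The lower bound of about $n/2$ does not require transcendental coefficients, as the Euclidean ball shows.

**Theorem 6.** *For $n\ge3$ and the single constraint $\frac12\|q\|^2+c\le0$, we have $\nu(S)=\lfloor n/2\rfloor$. Moreover, whenever $3\le s\le n$, there is an admissible structure with $r=1$, $b_1=0$ and rational $H_1$ of rank $s-1$ for which $\nu(S)=\lfloor s/2\rfloor$.*

**Proof.** The ball is admissible, since any positive nonuniform $q$ is independent of $\mathbf 1$. Put $w=\lambda q$, $D=\operatorname{diag}(w)$, $\sigma_1=\sum w_i$ and $\sigma_2=\sum w_i^2$. Then $F=\mathbb C(w)$, $\Lambda_0=0$, and
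$$\eta_a=a^Tw,\qquad q^a=w^a,\qquad c=-\sigma_2/(2\sigma_1^2).$$
The gradients in $w$ are proportional to $a$, $D^{-1}a$ and $\gamma=\sigma_1w-\sigma_2\mathbf 1$, respectively. For $U_1,U_2\subseteq\Lambda$, let $M(U_1,U_2)$ be the $F$-span of $U_1$ and $D^{-1}U_2$. Then
$$\operatorname{td}(E_L/\mathbb C)=\dim_F\big(M(L,L)+F\gamma\big).$$
We need two facts.

(a) *For $a\in\Lambda$, we have $a\in M(L,L)$ if and only if $D^{-1}a\in M(L,L)$.* Indeed, the substitution $w_i\mapsto1/w_i$ fixes $a$ and carries $M(L,L)$ onto $D\,M(L,L)$.

(b) *If $\dim U_2\le\dim U_1+1$ and $\gamma\in M(U_1,U_2)$, then $M(U_1,U_2)=F^n$.* Suppose instead that this space has dimension $l<n$. Extend a basis of $U_1$ to a basis of it by vectors $D^{-1}a$ with $a\in U_2$. Choose $l$ coordinates on which the basis has a nonzero minor, and add one more to form a set $I$. For $x\in F^n$, let $\Delta(x)$ be $\prod_{i\in I}w_i$ times the minor on $I$ of the basis together with $x$.

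Expand along $x$. Both $\Delta(\mathbf 1)$ and $\Delta(w)$ are polynomials in the $w_i$, $i\in I$. In $\Delta(w)$, every monomial coming from coordinate $j$ contains $w_j^2$ and is at most linear in each other variable. Different coordinates therefore cannot cancel, and $\Delta(w)\ne0$. It is homogeneous of degree $\dim U_1+2$.

The equation $\Delta(\gamma)=0$ says that $\sigma_1\Delta(w)=\sigma_2\Delta(\mathbf 1)$. Since $\sigma_1$ and $\sigma_2$ are coprime, $\sigma_2$ divides $\Delta(w)$. But $\sigma_2$ has degree two in every variable, so the quotient is constant. Hence $|I|=n$ and $\dim U_1=0$. Then $\dim U_2\ge l=n-1\ge2$, a contradiction. This proves (b).

Now let the step from $L$ to $L'=L+\mathbb Qa$ be forced, with $\operatorname{td}(E_L/\mathbb C)<n$. One of $a,D^{-1}a$, call it $x$, lies in $M(L,L)+F\gamma$. If $x\notin M(L,L)$, then
$$M(L,L)+Fx=M(L,L)+F\gamma.$$
This is a proper subspace that contains $\gamma$ and equals $M(L',L)$ or $M(L,L')$, contrary to (b). So $x\in M(L,L)$, and by (a) both gradients lie there.

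Thus a forced step never raises the transcendence degree. An unforced step raises it by at most two, and a chain must take it from $1$ to $n$. Hence $\varphi(S)\ge\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$. Theorem 4 gives equality.

For the last assertion, partition the states into $s$ nonempty blocks, with block sums $\bar q_j$ and $\bar p_j$. Take
$$q^TH_1q=\sum_j\bar q_j^{\,2}-\Big(\sum_j\bar q_j\Big)^2\Big/s,$$
which has rank $s-1$. By the log-sum inequality, the optimal $q$ is proportional to $p$ within each block. So $v(p,c)$ is the value of the ball problem on $s$ states at $(\bar p,\ c-1/(2s))$, and regular data correspond. A closed-form dual for either problem gives one for the other with the same variables. In one direction we substitute block sums, and in the other we fix the proportions of $p$ within blocks. ∎

## 6. Computational issues

For the ball with $n$ even, a smallest dual can be written out. Take any regular data with $p_{2j-1}\ne p_{2j}$ for all $j$.

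*Step 1:* For $j=1,\ldots,n/2$, let $z_j$ range strictly between $0$ and $\log(p_{2j-1}/p_{2j})$, and put
$$w_{2j}=\frac{p_{2j}z_j}{p_{2j-1}e^{-z_j}-p_{2j}},\qquad w_{2j-1}=w_{2j}+z_j.$$

*Step 2:* Maximize $-\log\sum_ip_ie^{-w_i}-\sqrt{-2c}\,\|w\|$ over $z$.

*Step 3:* Return $q=w/(\mathbf 1^Tw)$.

The objective in Step 2 is $V$ at $u=w$, $\tau=\|w\|/\sqrt{-2c}$, so it never exceeds $v$. By (4), the choice $z_j=\lambda(q_{2j-1}-q_{2j})$ lies in the stated range and gives $w=\lambda q$, hence the point $y^*$. This is the unique maximizer of $V$, because $V$ is concave and $\nabla^2V(y^*)$ is negative definite. So Step 3 returns the optimal distribution.

We add four remarks on the scope of the results.

1. The general duals of Theorem 3 are local, and they may involve algebraic functions of high degree. We do not claim that they are globally concave or faster to solve than Program DGP.

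2. A dual in which $A_k$ and $b_k$ are symbols standing for arbitrary real coefficients must work for generic structures, so Theorem 5 applies to it. Program DGP is of this kind. So is the nonconcave form that [6] compares with Zhang and Brockett's dual, and so is the perturbed dual of [6] on the open set where its bounds $\tau_k\ge l_k$ are slack. All three have $s$ variables.

3. For rational linear constraints, Theorem 4 gives $\nu(S)=0$. This is the familiar fact that estimates in toric models are algebraic functions of the data [10]. For generic real linear constraints, Theorem 5 gives $\min\{r,n-1-r\}$, so the smaller of the classical primal and dual is optimal.

4. Attainment in (3) cannot be dropped. Composing $V$ with a trigonometric curve that is dense in a box around $y^*$ gives the correct supremum with one variable. Our lower bounds also do not cover approximate duals, or formulas that treat further special functions as known.

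## 7. Conclusion

We have determined the least number of variables in an exact closed-form dual on open sets of regular data, both for generic structures and for the Euclidean ball. For generic structures with $n>2s$, Fang and Rajasekera's dual cannot lose a single variable. Near almost every regular point, $\lfloor n/2\rfloor$ variables suffice for every admissible structure, and $\lceil s/2\rceil$ suffice for rational ones. Whether these smaller counts can be reached by a globally concave dual remains open.
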